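# A Sharp Threshold and Tight Rates for Round-Robin Play in Multi-Objective Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear bandit with $M$ objectives, exploiting one objective can explore on behalf of the others. Round-robin greedy play is known to have Pareto regret $\tilde O(\sqrt{dT}/\lambda_0)$ when the objectives have diversity $\lambda_0$ and each has an arm of value $\gamma>1-\lambda_0^2/18$. We determine how far the condition and the rate can be improved, for unit objectives, arms in the unit ball and $d\ge3$. Both are governed by $\kappa=(1-\gamma^2)/\lambda_0$.

If $\kappa<1$, greedy play after $O(\log T)$ initial rounds has regret $O(\sqrt{\kappa dT}/(1-\kappa)^2)$, plus a logarithmic term. Under the earlier condition the leading term is dimension-free. If $\kappa>1$ and $d$ divides $M$, a learner that departs from round-robin least-squares greedy play in $N=o(T)$ rounds has worst-case Pareto regret $\Omega(T/\sqrt N)$.

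The minimax regret on the scheduled objectives has no such jump. For $M=d$, $\lambda_0\le1/(8d)$, $\gamma<1$ and large $T$, it is $\tilde\Theta(\sqrt{\min\{\kappa,d\}\,dT})$.

## 1 Introduction

A learner with several objectives observes all of them whenever it pulls an arm. If the objectives favor sufficiently different arms, serving them in turn may make deliberate exploration unnecessary.

Anonymous (n.d.), which we call the source paper, made this precise for the algorithm `MORR-Greedy`. It assumes that the second-moment matrix of the objectives has smallest eigenvalue $\lambda_0>0$, and that each objective has an arm of value at least $\gamma>1-\lambda_0^2/18$.

Since $\lambda_0\le1/d$, this asks for arms within $O(d^{-2})$ of perfect. The resulting bound is at least of order $d^{3/2}\sqrt T$, whereas optimism gives $\tilde O(d\sqrt T)$ without either assumption. This raises a question:

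*How good must the arms be for exploration to be free, and how much regret does objective diversity save?*

The two answers lie on different scales. Free exploration ends at $\kappa=1$, while the statistical benefit of diversity lasts until $\kappa$ is of order $d$. The source paper covers only $\kappa<\lambda_0/9$.

### 1.1 Contributions

- **A weaker condition and a smaller bound.** `MORR-Greedy` succeeds whenever $\kappa<1$. Under the source paper's condition, the leading term improves by a factor of order $\lambda_0^{-3/2}\ge d^{3/2}$ (Theorem 1).
- **The exact threshold.** For any distinct, spanning objectives that admit nonzero Pareto regret, we find the critical value of $\gamma$. Below it, near-$\sqrt T$ regret on all admissible arm sets requires nearly linearly many departures from round-robin greedy play (Theorem 2). For fixed $\gamma<1$, being above the threshold takes exponentially many objectives (Corollary 1).
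- **Matching rates.** A new algorithm adapts to every $\kappa$ without knowing it (Theorem 3). For $M=d$, $\lambda_0\le1/(8d)$, $\gamma<1$ and large $T$, its regret on the scheduled objectives is optimal up to logarithms (Theorem 4). If also $\kappa\le1/2$, we determine the worst-case Pareto regret of `MORR-Greedy` up to absolute constants (Corollary 2).

### 1.2 Related Work

Pareto regret is due to Drugan & Nowe (2013), and Lu et al. (2019) bounded it for generalized linear rewards. The closest work is the source paper and its successor by Ann & Oh (2026). The latter treats random scalarizations and a stronger regret notion, and keeps the condition $\gamma\ge1-\lambda_0^2/18$. The lower bounds of Xu & Klabjan (2023) concern unstructured arms and do not involve these assumptions.

**Table 1.** Leading terms for unit noise. The lower bounds carry the restrictions listed above.

| Result | Condition | Non-greedy rounds | Regret |
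|---|---|---|---|
| Lu et al. (2019) | none | unrestricted | $\tilde O(d\sqrt T)$ |
| Source paper | $\gamma>1-\lambda_0^2/18$ | $O(\log T)$ | $\tilde O(\sqrt{dT}/\lambda_0)$ |
| Theorem 1 | $\kappa<1$ | $O(\log T)$ | $O(\sqrt{\kappa dT}/(1-\kappa)^2)$ |
| Corollary 1 | $\kappa>1$ | $N$ | $\Omega(T/\sqrt N)$ |
| Theorems 3, 4 | $\kappa>0$ | unrestricted | $\tilde\Theta(\sqrt{\min\{\kappa,d\}dT})$, scheduled objectives |

For one objective, context diversity can make greedy play efficient (Kannan et al., 2018; Bastani et al., 2021). Hao et al. (2020) identified the importance of optimal arms that span the feature space.

Our proofs borrow several ideas. Trapping greedy play with an underestimated arm is developed by Banihashem et al. (2023) and Slivkins et al. (2025). Confidence widths for differences of arms appear in Soare et al. (2014), and spectral splitting of a log-determinant appears in Valko et al. (2014). Theorem 4 builds on the hypercube method (Lattimore & Szepesvári, 2020, Chapter 24). We orient the hypercubes so that a mistake for one objective is dominated in all objectives.

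## 2 Problem Settings

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm and $\|x\|_H^2=x^\top Hx$. Unless stated otherwise, $C$ is an absolute constant that may change between lines.

### 2.2 Multi-Objective Linear Bandits

A finite arm set $\mathcal X$ spans $\mathbb R^d$, and the objectives $\Theta=(\theta_1,\dots,\theta_M)$ are unknown. In round $t$ the learner plays $x_t\in\mathcal X$ and observes $\langle x_t,\theta_m\rangle+\eta_{t,m}$ for every $m\in[M]$.

Our upper bounds allow any conditionally $\sigma^2$-sub-Gaussian noise. Our lower bounds use independent $\mathcal N(0,\sigma^2)$ noise. Throughout, $d,T\ge3$ and, to shorten formulas, $\sigma^2d\ge1$.

Put $V_t=\sum_{i\le t}x_ix_i^\top$. The objective scheduled in round $t$ is $m(t)\equiv t \pmod M$, and a *cycle* is one pass through the objectives.

#### 2.2.1 Regret metrics

The Pareto gap of an arm and the scheduled gap of a round are
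$$\Delta(x)=\max_{x'\in\mathcal X}\min_m\langle x'-x,\theta_m\rangle,\qquad g_t=\max_{x\in\mathcal X}\langle x-x_t,\theta_{m(t)}\rangle .$$
The *Pareto regret* is $\mathcal{PR}(T)=\mathbb E\sum_{t\le T}\Delta(x_t)$. The *scheduled regret* is $\mathcal R(T)=\mathbb E\sum_{t\le T}g_t$.

Scheduled regret controls both criteria of the source paper. First, $\mathcal{PR}(T)\le\mathcal R(T)$. Second, by Markov's inequality, each objective receives an $\epsilon$-optimal arm in an expected fraction at least $1/M-1/T-\mathcal R(T)/(\epsilon T)$ of the rounds. This bounds the objective fairness index from below.

#### 2.2.2 Exploratory rounds

**Definition 1.** Round $t$ is *greedy* if $V_{t-1}$ is invertible and $x_t$ maximizes $\langle x,\hat\theta_{m(t)}\rangle$, where $\hat\theta_m$ is the least-squares estimate from all past rounds. Every other round is *exploratory*.

## 3 Algorithms

Let $\beta=6\sigma^2d\log T$.

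### 3.1 Round-Robin Greedy Play

This is the source paper's algorithm, with the initial phase run in whole cycles.

**Algorithm 1 (`MORR-Greedy`, threshold $\Lambda$).**

1. Choose $M$ arms whose Gram matrix has the largest possible minimum eigenvalue.
2. Play them in cycles until $V_t\succeq\Lambda I$.
3. Make every later round greedy.

### 3.2 Round-Robin Anchored Optimism

Let $H_t=I+V_t$, and let $\tilde\theta_m$ be the ridge estimate from past rounds with regularizer $I$. Set $x_t=0$ for $t\le0$.

**Algorithm 2 (`MORR-Anchor`).** In round $t$, play
$$x_t\in\arg\max_{x\in\mathcal X}\ \langle x,\tilde\theta_{m(t)}\rangle+\sqrt\beta\,\|x-x_{t-M}\|_{H_{t-1}^{-1}} .$$

The bonus is measured from the arm last played for the same objective. Near-optimal arms for one objective are close together, so this bonus can be much smaller than the usual one. The algorithm uses neither $\gamma$ nor $\lambda_0$.

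## 4 Analysis

An *instance* satisfies the following three assumptions.

**Assumption 1 (Boundedness).** All arms have $\|x\|\le1$, and all objectives have $\|\theta_m\|=1$.

**Assumption 2 (Diversity).** $\Sigma:=\frac1M\sum_m\theta_m\theta_m^\top\succeq\lambda_0I$, where $\lambda_0>0$.

**Assumption 3 (Good arms).** For each $m$, some arm has $\langle x,\theta_m\rangle\ge\gamma$, where $\gamma\in(0,1]$.

The source paper's $\gamma$-regularity also requires good arms for all directions in some neighborhood of each $\theta_m$. Our upper bounds do not need this. Our hard instances satisfy Assumption 3 strictly, so they are $\gamma$-regular in that stronger sense.

Define
$$b=\sqrt{1-\gamma^2},\qquad\kappa=b^2/\lambda_0 .$$

**Lemma 1 (Localization).** *If an arm $x$ has gap $g$ for an objective $\theta$, then*
$$\max\{\|x-\gamma\theta\|^2,\ \|\theta-\gamma x\|^2\}\le b^2+2g .$$
*If $x$ maximizes $\langle\cdot,\hat\theta\rangle$ over $\mathcal X$ and $e=\|\hat\theta-\theta\|$, then $g\le4be+2e^2$, and both distances are at most $b+4e$.*

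Appendix A.1 contains the proof.

### 4.1 The Regret of MORR-Greedy

**Theorem 1.** *Let $\kappa<1$ and $\Lambda=256\beta/((1-\kappa)^2\lambda_0)$. On every instance, Algorithm 1 satisfies*
$$\mathcal R(T)\le\frac{C\sigma\sqrt{\kappa dT}}{(1-\kappa)^2}+\frac{C\sigma^2d\log T}{(1-\kappa)^4\lambda_0^2}+CM .$$

Appendix A.2 contains the proof.

**Discussion of Theorem 1.** The condition $\kappa<1$ allows $1-\gamma$ to be of order $\lambda_0$ instead of $\lambda_0^2$. Under the source paper's condition we have $\kappa<\lambda_0/9$, so the leading term is at most $C\sigma\sqrt{\lambda_0dT}\le C\sigma\sqrt T$. In particular, no lower bound of order $\sigma\sqrt{dT}$ can hold under that condition for large $T$.

### 4.2 The Threshold for Free Exploration

For given objectives, the threshold depends on the half-width of the thinnest centered slab that contains them:
$$r(\Theta)=\min_{\|u\|=1}\max_m|\langle u,\theta_m\rangle|\ \ge\ \sqrt{\lambda_0}.$$

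**Theorem 2.** *Fix $\sigma$, $\gamma$ and spanning unit objectives $\Theta$. The constants below depend only on these.*

*(a) Suppose $\gamma^2+r(\Theta)^2>1$. On every arm set satisfying Assumptions 1 and 3, Algorithm 1 with $\Lambda=64\beta/(r(\Theta)-b)^2$ has $O(\log T)$ exploratory rounds and $\mathcal R(T)=O(\sqrt{T\log T})$.*

*(b) Suppose $\gamma^2+r(\Theta)^2<1$, and the objectives are distinct and lie in an open half-space through the origin. There is $c>0$ such that, for all $1\le N\le cT$, some set of $M+1$ arms satisfies Assumptions 1 and 3 and has the following property. Every algorithm with at most $N$ expected exploratory rounds on it has*
$$\mathcal{PR}(T)\ge cT/\sqrt N .$$

**Corollary 1.**

*(i) If $\lambda_0\le1/d$, $\kappa>1$ and $d$ divides $M$, then part (b) applies to some objectives satisfying Assumption 2.*

*(ii) If $M<\frac12\exp(d(1-\gamma^2)/2)$, then part (b) applies to all distinct, spanning unit objectives in an open half-space.*

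Appendix A.3 contains the proofs.

**Discussion of Theorem 2.** The exploration needed for $\tilde O(\sqrt T)$ regret jumps from $O(\log T)$ rounds to $T/\mathrm{polylog}(T)$ rounds. The lower bound allows adaptively timed exploration, and it holds even if the learner knows $\Theta$. The half-space condition is necessary, because otherwise every Pareto gap is zero. The rate $T/\sqrt N$ is attainable up to logarithms on the hard arm sets (Appendix A.4).

Corollary 1(ii) shows that a different notion of diversity cannot remove the obstacle. With polynomially many objectives, a guarantee over all good arm sets needs $1-\gamma=O(\log d/d)$.

### 4.3 The Minimax Rate

Define
$$R^\star=\min\Big\{\sigma d\sqrt T,\ \ \sigma\sqrt{\kappa dT}+\frac{\sigma^2d}{\lambda_0}\Big\}.$$

**Theorem 3.** *On every instance, Algorithm 2 satisfies*
$$\mathcal R(T)\le C\min\Big\{\sigma d\sqrt T\log T,\ \ \sigma\sqrt{\kappa dT}\log T+\frac{\sigma^2d\log^4T}{\lambda_0}\Big\}+CM .$$

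**Theorem 4.** *Let $M=d$, $\lambda_0\le1/(8d)$, $\gamma<1$, $A\ge1$ and $T\ge64A^2\sigma^2d/\lambda_0^2$. For every algorithm there is an instance with $d2^{d-1}$ arms on which*
$$\mathcal R(T)\ge\frac{A}{12}R^\star\qquad\text{or}\qquad\mathcal{PR}(T)\ge\frac{e^{-192A^2}}{24}R^\star .$$

Appendices A.4 and A.5 contain the proofs.

**Corollary 2.** *Let $M=d$, $\lambda_0\le1/(8d)$ and $\gamma<1$.*

*(i) For $T\ge64\sigma^2d/\lambda_0^2$, the minimax scheduled regret is $\tilde\Theta(R^\star)$.*

*(ii) If $\kappa\le1/2$, then for all sufficiently large $T$, the worst-case Pareto regret of Algorithm 1, tuned as in Theorem 1, is $\Theta(\sigma\sqrt{\kappa dT})$ with absolute constants.*

*Proof.* For (i), take $A=1$ and use $\mathcal{PR}\le\mathcal R$, Theorem 3 and $d\le R^\star$. For (ii), Theorem 1 gives $\mathcal R(T)\le C_0\sigma\sqrt{\kappa dT}\le C_0R^\star$ for large $T$, with $C_0$ absolute. Taking $A=12C_0+1$ excludes the first alternative of Theorem 4. ∎

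**Discussion of Theorems 3 and 4.** For $1<\kappa\ll d$, greedy play can fail, yet diversity still reduces the attainable regret by a factor of about $\sqrt{d/\kappa}$. Theorem 4 also bounds the Pareto regret of every algorithm whose scheduled regret is $O(R^\star)$. It does not give a Pareto lower bound for algorithms that accept much larger scheduled regret.

## 5 Conclusion

The ratio $\kappa=(1-\gamma^2)/\lambda_0$ determines what diversity and good arms guarantee under a round-robin schedule. Exploration is free below $\kappa=1$ and can be necessary above it, while the minimax rate passes continuously through that point. We have not treated the boundary $\kappa=1$, and we do not claim that the power of $1-\kappa$ in Theorem 1 is optimal.

## Appendix A: Proofs

### A.1 Proof of Lemma 1 and a Confidence Event

Since $\langle x,\theta\rangle\ge\gamma-g$, both squared distances are at most $1-2\gamma(\gamma-g)+\gamma^2\le b^2+2g$.

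Now let $x$ be greedy for $\hat\theta$, and let $x^*$ be optimal for $\theta$. Measuring both arms from $\gamma\theta$ gives
$$g\le\langle x^*-x,\theta-\hat\theta\rangle\le(2b+\sqrt{2g})e\le2be+g/2+e^2 .$$
Hence $g\le4be+2e^2$, and $b^2+2g\le(b+4e)^2$. ∎

Let $S_{t,m}=\sum_{i\le t}x_i\eta_{i,m}$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for each $m$, with probability at least $1-1/T$,
$$\|S_{t,m}\|^2_{H_t^{-1}}\le\sigma^2(\log\det H_t+2\log T)\quad\text{for all }t .$$
For $t\le T$ the right side is at most $2\sigma^2d\log T$. Let $\mathcal G$ be the event that this holds for all $m$. Its complement contributes at most $2M$ to the regret.

On $\mathcal G$, the estimates from the first $t$ rounds satisfy
$$\|\tilde\theta_m-\theta_m\|_{H_t}^2\le\beta,\qquad\text{and}\qquad\|\hat\theta_m-\theta_m\|_{V_t}^2\le\beta\ \text{ if }V_t\succeq I. \tag{1}$$
The first bound holds because the ridge bias has $H_t$-norm at most 1. The second uses $H_t\preceq2V_t$.

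### A.2 Proof of Theorem 1

Put $s=(1-\kappa)/2$. Then $b\le(1-s)\sqrt{\lambda_0}$ and $\Lambda=64\beta/(s^2\lambda_0)$.

Suppose arms $y_1,\dots,y_M$ satisfy $\|\theta_m-\gamma y_m\|\le(1-\rho)\sqrt{\lambda_0}$ for some $\rho\in(0,1]$. By Minkowski's inequality, for every $u$,
$$\Big(\frac1M\sum_m\langle u,y_m\rangle^2\Big)^{1/2}\ge\|u\|_\Sigma-(1-\rho)\sqrt{\lambda_0}\|u\|\ge\rho\|u\|_\Sigma . \tag{2}$$
By Lemma 1, the optimal arms qualify with $\rho=s$. The initial phase therefore has length $T_0\le\Lambda/(s^2\lambda_0)+M$.

For $t>T_0$, let $e_t$ be the Euclidean error of the estimate used in round $t$. On $\mathcal G$, (1) gives $e_t\le e_0:=s\sqrt{\lambda_0}/8$. Lemma 1 then shows that (2) applies to each greedy cycle with $\rho=s/2$.

Consider a round $t$ preceded by exactly $n\ge1$ complete greedy cycles, and let $m=m(t)$. On $\mathcal G$,
$$V_{t-1}\succeq V_{T_0}+\tfrac14s^2nM\,\Sigma . \tag{3}$$
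Define the martingale sum
$$S'=\sum_{T_0<i<t}x_i\eta_{i,m}\mathbf 1\{e_i\le e_0\}.$$
On $\mathcal G$ we have $S_{t-1,m}=S_{T_0,m}+S'$.

Whenever $e_i\le e_0$, Lemma 1 gives $\|x_i\|_{\Sigma^{-1}}\le\|\theta_{m(i)}\|_{\Sigma^{-1}}+1$. Also $\sum_m\|\theta_m\|^2_{\Sigma^{-1}}=Md$. Orthogonality of martingale increments now yields
$$\mathbb E\|S'\|^2_{\Sigma^{-1}}\le8\sigma^2dnM,\qquad\mathbb E\|S_{T_0,m}\|^2_{V_{T_0}^{-1}}\le\sigma^2d .$$
Since $e_t^2\le\|S_{t-1,m}\|^2_{V_{t-1}^{-1}}/\lambda_{\min}(V_{t-1})$, inequality (3) implies
$$\mathbb E[e_t^2\mathbf 1_{\mathcal G}]\le\frac{4}{s^2nM\lambda_0}\Big(2\sigma^2d+\frac{64\sigma^2d}{s^2}\Big)\le\frac{264\sigma^2d}{s^4\lambda_0nM}.$$
Summing $g_t\le4be_t+2e_t^2$ and using Jensen's inequality gives
$$\mathcal R(T)\le2T_0+4M+\frac{C\sigma b}{s^2}\sqrt{\frac{dT}{\lambda_0}}+\frac{C\sigma^2d\log T}{s^4\lambda_0}.$$
Substituting the bound on $T_0$ finishes the proof. ∎

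### A.3 Proofs of Theorem 2 and Corollary 1

**Part (a).** Put $s=r(\Theta)-b>0$. For each unit vector $u$, some objective has $|\langle u,\theta_m\rangle|\ge b+s$. By Lemma 1, the Gram matrix of the $M$ optimal arms is at least $s^2I$. The initial phase thus has at most $M\lceil\Lambda/s^2\rceil$ rounds.

On $\mathcal G$, all later errors are at most $s/8$. By Lemma 1 again, each greedy cycle adds at least $(s^2/4)I$ to $V_t$. After $n$ greedy cycles, $e_t^2\le4\beta/(s^2n)$. Summing $g_t\le4be_t+2e_t^2$ proves (a).

**Part (b).** All constants in this part depend only on $\Theta,\gamma,\sigma$.

*Step 1: good arms in a hyperplane.* The unit vectors $u$ with $\max_m|\langle u,\theta_m\rangle|<b$ form a nonempty open subset of the sphere. Choose one that lies outside every proper subspace spanned by objectives.

Let $P$ be the projection onto $u^\perp$, so that $\|P\theta_m\|>\gamma$. Choose $\rho<1$ with $\rho\|P\theta_m\|>\gamma$ for all $m$, and set
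$$a_m=\rho\,P\theta_m/\|P\theta_m\| .$$
These arms satisfy Assumption 3 strictly. They have two further properties.

- They are distinct. Otherwise $u$ would lie in the span of two objectives, which is a proper subspace because $d\ge3$. Hence $a_m$ is the unique best of them for objective $m$.
- Any $M-1$ of them span $u^\perp$. Indeed, the corresponding objectives span either $\mathbb R^d$ or a hyperplane that does not contain $u$.

*Step 2: a dominating arm.* Take $v_0$ with $\langle v_0,\theta_m\rangle>0$ for all $m$. Call objective 1 an objective that minimizes this inner product; its position in the cycle plays no role.

The vector $v=v_0-\langle v_0,\theta_1\rangle\theta_1$ satisfies $\langle v,\theta_1\rangle=0$ and $\langle v,\theta_m\rangle>0$ for $m\ne1$. Since $u\ne\pm\theta_1$, a small perturbation within $\theta_1^\perp$ also makes $\langle v,u\rangle\ne0$. Define
$$z=a_1+v+\delta\theta_1,\qquad\mathcal X=\{a_1,\dots,a_M,z\}.$$
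After scaling $v$ down, there are constants $\epsilon,\delta_0>0$ such that the following hold for all $0<\delta\le\delta_0$.

- We have $\|z\|\le1$ and $|\langle z,u\rangle|\ge\epsilon$.
- In objective $m$, the arm $a_m$ beats every other $a_i$ by more than $2\epsilon$. For $m\ne1$, it also beats $z$ by more than $2\epsilon$.
- We have $\langle z-a_1,\theta_m\rangle\ge\delta$ for all $m$, with equality for $m=1$. In particular, $\Delta(a_1)\ge\delta$.

*Step 3: the fitted values.* Only $z$ lies outside $u^\perp$. So whenever $V_t$ is invertible, the fitted value of $z$ is its sample mean. The fitted values of the $a_i$ come from least squares within $u^\perp$, using only their own pulls.

A full-rank weighted least-squares solution is a convex combination of the solutions of its nonsingular square subsystems (Ben-Tal & Teboulle, 1990). There are finitely many such subsystems. Hence there is $\epsilon'>0$ with the following property: if the sample means of all pulled $a_i$ are accurate to $\epsilon'$, then the fitted values of all $a_i$ are accurate to $\epsilon$.

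*Step 4: an event of constant probability.* Draw each arm's noise sequence in advance. Let $W_{x,m}(n)$ be the sum of the first $n$ noise terms of arm $x$ in objective $m$. For such a Gaussian walk, the exponential martingale gives
$$\mathbb P\big(\exists n:\ |W(n)|\ge y+y'n\big)\le2e^{-2yy'/\sigma^2}\qquad(y,y'>0). \tag{4}$$
Let $c_0>0$ be the smallest eigenvalue of $\frac1{2M}\sum_{m\ne1}a_ma_m^\top$ on $u^\perp$. For an integer $L\ge1$, define four events. Their constants are chosen in the order listed and do not depend on $L$.

- $E_1$: $|W_{a_i,m}(n)|\le\epsilon'n$ for all $i,m,n$. This has some probability $p_1>0$: confine each walk to $[-\epsilon',\epsilon']$ for a long fixed time, then apply (4).
- $E_2$: $|W_{a_i,1}(n)|\le C_1(\sqrt L+n/\sqrt L)$ for all $i,n$. Using (4), choose $C_1$ so that $\mathbb P(E_2^c)\le p_1/2$. Put $C_2=C_1(M+1)/c_0$.
- $E_3$: $W_{z,1}(n)\le-2(C_2+2)\sqrt L$ for $L\le n\le2L$. It suffices that $W_{z,1}(L)\le-(2C_2+4+2\sigma)\sqrt L$ and that the walk then rises by at most $2\sigma\sqrt L$ within $L$ steps. By Kolmogorov's inequality, $\mathbb P(E_3)\ge p_3$ for a constant $p_3>0$.
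- $E_4$: $|W_{z,m}(n)|\le\epsilon n$ for all $m$ and all $n\ge n_0$. Choose $n_0$ so that $\mathbb P(E_4^c)\le p_3/2$.

The first two events are independent of the last two. All four therefore hold with probability at least $p=p_1p_3/4$.

Let $E$ be the event that all four hold and that at most $2N/p$ rounds are exploratory. By Markov's inequality, $\mathbb P(E)\ge p/2$. Finally, take $L=\lceil C_3N\rceil$ and $\delta=L^{-1/2}$, with $C_3$ large enough that
$$\delta\le\delta_0,\qquad1+n_0+2N/p\le L/(2M).$$

*Step 5: the trap.* Work on $E$. A greedy round for an objective $m\ne1$ plays $a_m$, unless it is one of the first $n_0$ pulls of $z$. After $t\ge L$ rounds, each such $a_m$ has therefore been played at least $t/(2M)$ times. By $E_2$, the fitted value of $a_1$ in objective 1 then has error at most
$$\frac{C_1(M\sqrt L+t/\sqrt L)}{c_0t}\le\frac{C_2}{\sqrt L}.$$

Suppose $z$ has been pulled between $L$ and $2L$ times. Then $t\ge L$, and by $E_3$ the fitted advantage of $z$ over $a_1$ in objective 1 is at most
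$$\frac{1-(C_2+2)+C_2}{\sqrt L}<0 .$$
By $E_4$, the arm $z$ is not greedy for any other objective either. Every pull of $z$ in this range is therefore exploratory. There are fewer than $L$ exploratory rounds, so $z$ is pulled fewer than $2L$ times in total.

A greedy round for objective 1 plays $z$ or $a_1$. Hence $a_1$ is played at least $T/M-4L$ times. This is at least $T/(2M)$ when $N\le cT$ and $c$ is small. Therefore
$$\mathcal{PR}(T)\ge\frac p2\cdot\frac{T}{2M\sqrt L},$$
which proves (b). ∎

**Proof of Corollary 1.** For (i), fix a unit vector $u$. Let $q_1,\dots,q_M$ be the vertices of $M/d$ regular simplices on the unit sphere of $u^\perp$, rotated so that all vertices are distinct. Set $\theta_m=\sqrt{\lambda_0}\,u+\sqrt{1-\lambda_0}\,q_m$. Then
$$\Sigma=\lambda_0uu^\top+\frac{1-\lambda_0}{d-1}(I-uu^\top)\succeq\lambda_0I .$$
These objectives lie in an open half-space, and $r(\Theta)^2=\lambda_0<b^2$.

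For (ii), a uniformly random unit vector $u$ satisfies $\mathbb P(|\langle u,\theta_m\rangle|\ge b)\le2e^{-db^2/2}$ (Ball, 1997, Lemma 2.2). A union bound gives $r(\Theta)<b$. ∎

### A.4 Proof of Theorem 3

Work on $\mathcal G$. Put $w_t=x_t-x_{t-M}$ and $G=\sum_{t\le T}g_t$. If $x^*$ is optimal for objective $m=m(t)$, then (1) and the selection rule give
$$\langle x^*-x_{t-M},\theta_m\rangle\le\langle w_t,\tilde\theta_m\rangle+\sqrt\beta\|w_t\|_{H_{t-1}^{-1}}\le\langle w_t,\theta_m\rangle+2\sqrt\beta\|w_t\|_{H_{t-1}^{-1}} .$$
Since also $g_t\le2$, we get $g_t^2\le4\beta\min\{1,\|w_t\|^2_{H_{t-1}^{-1}}\}$.

We have $\sum_{i\le t}w_iw_i^\top\preceq4V_t$. Hence $H_n+\sum_{n<i<t}w_iw_i^\top\preceq5H_{t-1}$ whenever $n<t$. Now use $\min\{1,y\}\le2\log(1+y)$ and the matrix determinant lemma. For $n<n'\le T$ they give
$$\sum_{n<t\le n'}g_t^2\le40\beta\log\frac{\det(H_n+Z)}{\det H_n},\qquad Z=\sum_{n<t\le n'}w_tw_t^\top . \tag{5}$$
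With $n=0$ and $n'=T$, Cauchy–Schwarz yields $G\le C\sqrt{\beta dT\log T}$. This is the first bound.

For the second bound, take $n=2^iM<T$ with $i\ge0$, and set $n'=\min\{2n,T\}$ and $Q=2nb^2+2G$. Define
$$Y=\sum_{t\le n}(\theta_{m(t)}-\gamma x_t)(\theta_{m(t)}-\gamma x_t)^\top .$$
Lemma 1 gives $\operatorname{tr}Y\le Q$. It also gives $\operatorname{tr}Z\le4Q$, because $x_t$ and $x_{t-M}$ serve the same objective.

Next, $n\lambda_0I\preceq n\Sigma\preceq2V_n+2Y$. Put $\nu=n\lambda_0/4$. A unit eigenvector $u$ of $V_n$ with eigenvalue below $\nu$ must have $u^\top Yu\ge\nu$. So $V_n$ has at most $Q/\nu$ eigenvalues below $\nu$.

Let $\bar H$ be obtained from $H_n$ by adding $\nu$ along those eigenvectors. Then $\bar H\succeq H_n$ and $\bar H\succeq\nu I$, so
$$\log\frac{\det(H_n+Z)}{\det H_n}\le\log\frac{\det(\bar H+Z)}{\det\bar H}+\log\frac{\det\bar H}{\det H_n}\le\frac{4Q}{\nu}+\frac Q\nu\log(1+T).$$
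By (5) and Cauchy–Schwarz, rounds $n+1,\dots,n'$ have total gap at most $C\sqrt{\beta(nb^2+G)\log T/\lambda_0}$. Summing over the $O(\log T)$ values of $i$ gives
$$G\le2M+C\sqrt{\beta\kappa T\log T}+C\sqrt{\beta G\log^3T/\lambda_0}.$$
The last term is at most $G/2+C\beta\log^3T/\lambda_0$. Rearranging proves the theorem. ∎

**Tightness of Theorem 2(b).** On its arm sets, run Algorithm 2 for $N$ rounds, with $N$ a multiple of $M$. Then make $O(1)$ pulls so that $V_t\succeq I$, and play greedily afterwards.

Let $\bar x_m$ and $\bar g_m$ be the average arm and the average gap for objective $m$ during the first $N$ rounds. On $\mathcal G$, a later greedy round for $m$ satisfies
$$g_t\le\bar g_m+\sqrt\beta\,\big(\|\bar x_m\|_{V_{t-1}^{-1}}+\|x_t\|_{V_{t-1}^{-1}}\big).$$
By (5), the mean of $\bar g_m$ over $m$ is $\tilde O(N^{-1/2})$. By convexity, the mean of $\|\bar x_m\|^2_{V^{-1}}$ is at most $d/N$, where $V$ is the Gram matrix at the start of greedy play. The last term sums to $\tilde O(\sqrt T)$ by the determinant argument above. Hence $\mathcal R(T)=\tilde O(T/\sqrt N)$ with at most $N+O(1)$ exploratory rounds.

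### A.5 Proof of Theorem 4

*Step 1: the instances.* Put $k=d-1$, $a^2=4d\lambda_0\le1/2$ and $\rho=1-a^2$. Choose unit vectors $\phi_1,\dots,\phi_d$ with pairwise inner products $\rho$. The matrix $\frac1d\sum_m\phi_m\phi_m^\top$ has smallest eigenvalue $4\lambda_0$.

Fix $m$, and project the other $k$ vectors onto $\phi_m^\perp$. Their Gram matrix is $a^2(I+\rho\mathbf 1\mathbf 1^\top)$. Its square root is $a(I+q\mathbf 1\mathbf 1^\top)$, where
$$q=\frac{\rho}{1+\sqrt{1+\rho k}}\ge\frac1{4\sqrt d}.$$
Orthonormalize the projections using the inverse of this square root. This gives an orthonormal basis $f_{m1},\dots,f_{mk}$ of $\phi_m^\perp$ with
$$\langle f_{mj},\phi_l\rangle\ge aq\ge\sqrt{\lambda_0}/2\qquad\text{for all }j\text{ and all }l\ne m. \tag{6}$$

Set
$$\delta=\frac{A\sigma}{\sqrt{\lambda_0T}}\le\frac18\sqrt{\frac{\lambda_0}d},\qquad h=\min\Big\{\delta+\frac b{2\sqrt d},\ \frac{\sqrt{\lambda_0}}4\Big\}.$$
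Then $\delta\le h$ and $\sqrt d\,h\le a/8$. The arms, indexed by $m\in[d]$ and $\xi\in\{\pm1\}^k$, are
$$x_{m,\xi}=\sqrt{1-kh^2}\,\phi_m+h\sum_j\xi_jf_{mj}.$$
We call the arms with first index $m$ *cube $m$*. For $\omega\in\{\pm1\}^{d\times k}$, the objectives are
$$\theta_m=\sqrt{1-k\delta^2}\,\phi_m+\delta\sum_j\omega_{mj}f_{mj}.$$

All these vectors have norm one, so Assumption 1 holds. We have $\|\theta_m-\phi_m\|\le\sqrt{2d}\,\delta\le\sqrt{\lambda_0}/4$, so Minkowski's inequality gives Assumption 2. The angle between $x_{m,\omega_m}$ and $\theta_m$ is
$$\arcsin(\sqrt k\,h)-\arcsin(\sqrt k\,\delta)\le2\sqrt k\,(h-\delta)<b .$$
Thus Assumption 3 holds strictly.

*Step 2: the gaps.* Fix a round $t$ and let $m=m(t)$. Let $I_{tj}$ indicate that $x_t$ lies in cube $m$ and has $\xi_j=-1$. We claim that
$$g_t\ge2h\delta\sum_{j:\,\omega_{mj}=-1}(1-I_{tj}),\qquad\Delta(x_t)\ge2h\delta\sum_{j:\,\omega_{mj}=1}I_{tj}. \tag{7}$$

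Inside cube $m$, each wrong sign costs $2h\delta$, which gives the first inequality. To treat the other cubes, note that every arm and objective lies within $\sqrt2a/8$ of its own $\phi_l$, and distinct $\phi_l$ are $\sqrt2a$ apart. So arms in cube $m$ are within $\sqrt2a/4$ of $\theta_m$, and all other arms are at least $3\sqrt2a/4$ away. As all vectors have norm one, an arm outside cube $m$ has gap at least $a^2/2\ge2kh\delta$.

For the second inequality, we may assume that $x_t$ lies in cube $m$. Let $J=\{j:\omega_{mj}=1,\ I_{tj}=1\}$, and flip the signs in $J$. Objective $m$ gains $2h\delta|J|$. For $l\ne m$, (6) gives $\langle f_{mj},\theta_l\rangle\ge\sqrt{\lambda_0}/4\ge\delta$, so every other objective gains at least as much. This proves (7).

*Step 3: the information bound.* Let $\mathbb P_\omega$ be the law of the interaction, and let $\omega^{mj}$ be $\omega$ with entry $(m,j)$ flipped. Every arm lies within $2a$ of $\phi_m$. The chain rule for relative entropy therefore gives, for every $\omega$ and $m$,
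$$\sum_j\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^{mj}})=\frac{2\delta^2}{\sigma^2}\,\mathbb E_\omega\sum_{t,j}\langle x_t,f_{mj}\rangle^2\le\frac{8\delta^2a^2T}{\sigma^2}=32A^2d\le48A^2k .$$

Draw $\omega$, $t\in[T]$ and $j\in[k]$ independently and uniformly. Define
$$p_\pm=\mathbb P(I_{tj}=1\mid\omega_{m(t),j}=\pm1).$$
Conditioning on one sign at most doubles the mean of a nonnegative quantity. By data processing and joint convexity, the binary relative entropy satisfies $\mathrm{kl}(p_-,p_+)\le96A^2$.

*Step 4: the two alternatives.* Let $U=kh\delta T$. Since $k\ge2d/3$ and $A\ge1$,
$$U\ge\min\Big\{\frac{2A^2\sigma^2d}{3\lambda_0}+\frac{A\sigma\sqrt{\kappa dT}}3,\ \frac{A\sigma d\sqrt T}6\Big\}\ge\frac{AR^\star}6 .$$
By (7), the average of $\mathcal R(T)$ over $\omega$ is at least $U(1-p_-)$, and the average of $\mathcal{PR}(T)$ is at least $Up_+$.

If $p_-\le1/2$, some instance has $\mathcal R(T)\ge AR^\star/12$. Otherwise, the inequality $\mathrm{kl}(p_-,p_+)\ge p_-\log(1/p_+)-\log2$ gives $p_+\ge e^{-192A^2}/4$. Some instance then has $\mathcal{PR}(T)\ge e^{-192A^2}R^\star/24$. ∎
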